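# Optimal Adaptive Complexity for Mean-Field Langevin Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean-field Langevin dynamics (MFLD) minimizes an entropy-regularized convex functional over probability measures. Okamoto, Zhou and Suzuki showed that $O(\log(d/\varepsilon))$ rounds of parallel gradient queries suffice to reach accuracy $\varepsilon^2$ in dimension $d$. We show that, under the assumptions of their finite-particle theorem, the problem reduces to one batch of samples from a fixed Gibbs distribution and $O(\log(1/\varepsilon)/\log\log(1/\varepsilon))$ further rounds. With weight decay, the whole algorithm takes at most $14+8\log(1/\varepsilon)/\log\log(1/\varepsilon)$ rounds, whatever the dimension and the log-Sobolev constant. The same bound holds without weight decay once $\varepsilon\le e^{-d}$. A second-order condition lowers it to $O(\log\log(1/\varepsilon))$. We prove matching lower bounds for all algorithms that make polynomially many queries.

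## 1 Introduction

Training a wide two-layer network by noisy gradient descent leads to the problem

$$\min_{\mu\in\mathcal P_2(\mathbb R^d)}\ \mathcal L(\mu)=F(\mu)+\int\mu\log\mu,$$

where $F$ is convex and has been scaled to make the temperature one. The standard solver is MFLD,

$$\mathrm dX_t=-\nabla\frac{\delta F(\mu_t)}{\delta\mu}(X_t)\,\mathrm dt+\sqrt2\,\mathrm dB_t,\qquad \mu_t=\mathrm{Law}(X_t).$$

It converges exponentially under a uniform log-Sobolev inequality (LSI) [NWS22, Chi22], and replacing $\mu_t$ by $P$ particles adds an error $O(1/P)$ [NLK+25].

The sequential guarantees need $\mathrm{poly}(d/\varepsilon)$ steps. Okamoto, Zhou and Suzuki [OZS26] used Picard iteration to reduce this to $O(\log(d/\varepsilon))$ rounds. Their algorithm follows the trajectory of MFLD, so its depth is at least proportional to the time for which MFLD is run. In particular, the bound hides the inverse LSI constant, whose standard estimate for networks is exponential in the inverse temperature. The goal, however, is the minimizer and not the trajectory. We therefore ask:

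*How many rounds does the mean-field problem itself require?*

### 1.1 Our Contributions

Throughout, $\varepsilon\le1/16$ and $K=\log(1/\varepsilon)$.

**Upper bounds.** We resolve the interaction between particles in $13+8K/\log K$ rounds, given samples from a single proximal Gibbs distribution (Theorem 3.1). These samples cost one round under weight decay, one round when $\varepsilon\le e^{-d}$, and $O(\log d+\log K)$ rounds for potentials that are convex at infinity (Proposition 3.2).

**Lower bounds.** The rate $K/\log K$ is optimal already in dimension one (Theorem 4.1). Without the bounded-nonlinearity assumption of the finite-particle theory, $\Omega(K)$ rounds are necessary. Thus the depth in the infinite-particle theorem of [OZS26] is optimal in high dimension, while the depth in its finite-particle theorem can be improved.

Table 1: Cost of $\varepsilon^2$-accuracy in the finite-particle loss. Conditions W (weight decay), C (convexity at infinity) and S (second-order smoothness) are defined in Section 2.3, and $\beta>0$ is any fixed number.

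| Reference | Extra condition | Rounds | Queries per round |
|---|---|---|---|
| [OZS26, Corollary 4.4] | none | $O(\log d+K)$ | $\tilde O(d\varepsilon^{-4})$ |
| Corollary 3.3(a) | W | $14+8K/\log K$ | $d\varepsilon^{-3-o(1)}$ |
| Corollary 3.3(b) | $\varepsilon\le e^{-d}$ | $14+8K/\log K$ | $\varepsilon^{-O(1)}$ |
| Corollary 3.3(c) | C | $O(\log d+K/\log K)$ | $O(d\varepsilon^{-4}(d/\varepsilon)^\beta)$ |
| Corollary 3.3 | W, S | $O(\log K)$ | $O(d\varepsilon^{-5})$ |
| Theorem 4.1(i) | W | $\Omega(K/\log\log(d/\varepsilon))$ | $\mathrm{poly}(d/\varepsilon)$ |

### 1.2 Relation to Prior Work

**Prior work on MFLD.** The closest result is [OZS26, Theorem 4.3], whose assumptions come from [NLK+25]. Kook et al. [KZC+24] reduce the problem to ordinary sampling in dimension $dP$. The fixed-point formulation we use underlies entropic fictitious play [CRW23], and particle reweighting appears in [OSNW22]. Our leave-one-out estimates are in the spirit of [Nit24].

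**Prior work on parallel sampling.** For linear $F$, Picard methods achieve polylogarithmic depth [ACV24] and then depth $O(\log(d/\varepsilon))$ [ZS25]. Dogariu [Dog26] proves that $\Omega(\log d)$ rounds are needed for black-box strongly log-concave targets. At exponentially small error, $\tilde\Omega(d)$ rounds are needed if the width is only $\mathrm{poly}(d)$ [ZWS25]. Our width, like that of [OZS26], is polynomial in $1/\varepsilon$. Our sampler under Condition C combines Picard iteration on long windows, known as waveform relaxation, with Girsanov rejection sampling [BR05, CCRZ26].

**Borrowed techniques.** We use Maurey's empirical method [Pis81] and the enumeration of sparse approximations, as in [LMM03, Bar15]. The new step is to apply them to the *error of the current iterate*, which turns a factor $e^{O(k)}$ in width into a contraction by $O(k^{-1/2})$ in two rounds. Our lower bound adapts the nested resisting oracles and hidden random directions of [NY83, Nem94].

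## 2 Preliminaries

### 2.1 Infinite- and Finite-Particle Objectives

Write $V_\mu=\frac{\delta F(\mu)}{\delta\mu}$, normalized by $V_\mu(0)=0$. The proximal Gibbs distribution of $\mu$ is $\pi[\mu]\propto e^{-V_\mu}$. As in [OZS26], we assume that these distributions exist, as does the stationary distribution $\pi^*=\pi[\pi^*]$. Put

$$V=V_{\delta_0},\qquad \pi^0=\pi[\delta_0],\qquad g_\mu=V_\mu-V .$$

We write $\langle f,\mu\rangle=\int f\,\mathrm d\mu$ and $\operatorname{osc}f=\sup f-\inf f$, so that $|\langle f,\mu-\nu\rangle|\le\operatorname{osc}(f)\,\mathsf{TV}(\mu,\nu)$. The Bregman divergence is $B_F(\mu,\nu)=F(\mu)-F(\nu)-\langle V_\nu,\mu-\nu\rangle$.

Let $\mathbf X\in(\mathbb R^d)^P$ have law $\boldsymbol\mu$ and empirical measure $\rho_{\mathbf X}$. The finite-particle loss gap is

$$\mathrm{Gap}(\boldsymbol\mu)=\mathbb E F(\rho_{\mathbf X})+\frac1P\int\boldsymbol\mu\log\boldsymbol\mu-\mathcal L(\pi^*).$$

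It is convex in $\boldsymbol\mu$. Substituting $\pi^*\propto e^{-V_{\pi^*}}$ gives the identity of [NLK+25],

$$\mathrm{Gap}(\boldsymbol\mu)=\tfrac1P\mathsf{KL}(\boldsymbol\mu\|\pi^{*\otimes P})+\mathbb E B_F(\rho_{\mathbf X},\pi^*).\tag{1}$$

Let $\bar\mu$ be the law of a uniformly chosen particle. For convex $F$, Jensen's inequality and subadditivity of entropy give

$$\mathsf{KL}(\bar\mu\|\pi^*)\le\mathcal L(\bar\mu)-\mathcal L(\pi^*)\le\mathrm{Gap}(\boldsymbol\mu).\tag{2}$$

### 2.2 Concepts for Complexity Analysis

We use the oracle of [OZS26]: a query $(\mu,x)$ returns $\nabla V_\mu(x)$. A *round* is a batch of queries chosen before any of them is answered. The *width* is the largest expected number of queries in a round. Our bounds on rounds hold in every execution.

Our algorithms guarantee $\mathrm{Gap}\le\varepsilon^2$, the strongest criterion in (2). Our lower bounds assume only the weakest. The constants in the assumptions are known to the algorithm. The symbols $O(\cdot)$, $o(\cdot)$ and $C$ may depend on them but are uniform in $d$.

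### 2.3 Assumptions

**Assumption 2.1 (Smoothness).** For all $\mu,\nu,x,y$, we have $\|\nabla V_\mu(x)-\nabla V_\nu(y)\|\le L_1W_2(\mu,\nu)+L_2\|x-y\|$.

**Assumption 2.2 (Convexity and bounded nonlinearity).** We have $B_F\ge0$. For every $P$, if $\rho,\rho'$ are empirical measures of $P$ points that differ in one point, then $B_F(\rho',\rho)\le B/P^2$. We set $b=\max\{1,2B\}$.

**Assumption 2.3 (One LSI).** We have $\mathsf{KL}(\cdot\|\pi^0)\le\frac1{2\alpha}\mathsf{FI}(\cdot\|\pi^0)$, where $\mathsf{FI}$ is the relative Fisher information, and $\mathbb E_{\pi^0}\|x\|^2=O(d)$.

These follow from the hypotheses of [OZS26, Corollary 4.4]. The first two are its smoothness assumption and its conditions (A2)–(A3), with $B$ independent of $P$ as that corollary requires. Its condition (A1) gives an LSI for the density proportional to $\pi^0(x)e^{-PB_F(\rho,\delta_0)}$, where $\rho=(1-\frac1P)\delta_0+\frac1P\delta_x$. Since the exponent is bounded by $B$, the LSI passes to $\pi^0$ [HS87]. Finally, its Gaussian initialization has gap $O(d)$. By (2) and Lemma A.1, this Gaussian has divergence $O(d)$ from $\pi^0$, and Talagrand's inequality gives the moment bound.

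Some results use one of the following conditions, with constants $a>0$ and $R,b'\ge0$.

- **Condition W.** $V(x)=\frac a2\|x\|^2+H(x)$, where $H$ is $R$-Lipschitz.
- **Condition C.** $\langle\nabla V(x)-\nabla V(y),x-y\rangle\ge a\|x-y\|^2-R$ for all $x,y$.
- **Condition S.** Every finite mixture $\mu=\sum_l\nu_l\mu_l$ satisfies $\operatorname{osc}(V_\mu-\sum_l\nu_lV_{\mu_l})\le b'\max_l\mathsf{TV}(\mu_l,\mu)^2$.

Condition W is part of the hypotheses of the convergence theorem of [NLK+25], the sequential baseline in [OZS26]. Condition C covers every Lipschitz perturbation of an unknown strongly convex potential. By Taylor's theorem, Condition S holds for two-layer networks with bounded neurons and squared or logistic loss.

## 3 Speculative Reweighting for MFLD

Section 3.1 describes the algorithm, and Section 3.2 states its guarantees. Proofs are in Appendix B.

### 3.1 Parallel Algorithm

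**Values from gradients.** Let $f(0)=0$ and let $\nabla f$ be $L$-Lipschitz. For a tolerance $\zeta$, define

$$\hat f(x)=\frac1M\sum_{i=0}^{M-1}\langle\nabla f(ix/M),x\rangle,\qquad M=1+\lfloor L\|x\|^2/\zeta\rfloor.\tag{3}$$

Then $|\hat f-f|\le\zeta/2$ everywhere. We apply this to $g_\mu$ with $L=2L_2$. Any collection of values $\hat g_\mu(x)$ costs one round.

**The finite problem.** Fix distinct points $z_1,\dots,z_N$, and identify probability vectors with measures on them. Define

$$(T\mu)_i\propto e^{-g_\mu(z_i)},\qquad(\hat T\mu)_i\propto e^{-\hat g_\mu(z_i)},\qquad D(u,w)=\operatorname{osc}_i\log(u_i/w_i).$$

Here $D$ is a metric on positive probability vectors, and $D(\hat T\mu,T\mu)\le\zeta$. The algorithm approximates a fixed point of $T$.

**Algorithm 1: Speculative reweighting**

*Input:* accuracy $\varepsilon$, a parameter $s\ge2b$, and independent samples from a distribution $\gamma$. Set

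$$\zeta=\frac{\varepsilon}{32b^4},\quad N=\lceil e^{2b}\zeta^{-2}\rceil,\quad P=\lceil2b\varepsilon^{-2}\rceil,\quad k=\lceil64b^6s^2\rceil,$$
$$J=\lceil\log_s(1/\zeta)\rceil,\quad I=\lceil\log_2(J/\zeta^2)\rceil,\quad n=\lceil2e^{2b+2}\log(1/\zeta)\rceil .$$

1. Draw $z_1,\dots,z_N\sim\gamma$. Let $w$ be uniform on them, and let $\eta=b$.
2. Repeat the following phase $J$ times.
   - Set $t=1-e^{-\eta}$. Draw $I$ pools, each of $\lceil8e^b\rceil k$ independent points from $w$.
   - *(One round.)* For every choice $S$ of $k$ entries of one pool, compute $u_S=\hat T\mu_S$, where $\mu_S=(1-t)w+\frac tk\sum_{y\in S}\delta_y$.
   - *(One round.)* Compute every $\hat Tu_S$. Replace $w$ by a candidate $u_S$ minimizing $D(u_S,\hat Tu_S)$.
   - Replace $\eta$ by $\eta/s+8b^2\zeta$.
3. *(One round.)* For each $p\le P$, draw $n+1$ fresh points from $\gamma$. Accept each point $z$ among the first $n$ with probability $e^{-\hat g_w(z)-b-1}$. Let $X^{(p)}$ be the first accepted point, or the last point if none is accepted.

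*Output:* $(X^{(1)},\dots,X^{(P)})$.

### 3.2 Analysis of Algorithm 1: Sublogarithmic Adaptive Complexity

**Theorem 3.1.** Suppose that Assumptions 2.1–2.3 hold and that $\mathsf{KL}(\gamma\|\pi^0)\le e^{-b}\zeta^2$. Then Algorithm 1 achieves $\mathrm{Gap}\le\varepsilon^2$. It uses $O(\varepsilon^{-2}K)$ samples from $\gamma$ and at most

$$13+\frac{2K}{\log s}\quad\text{rounds of width}\quad O\big(d\varepsilon^{-3}K\big)\,e^{O(b^7s^2)}.$$

Under Condition S, a variant achieves the same accuracy in $O(\log K)$ rounds of width $O(d\varepsilon^{-5})$.

*Proof sketch.* If the fixed point $w^*$ is within $\eta$ of $w$, then $w^*=(1-t)w+t\nu$ for an unknown $\nu\le2e^bw$. A pool drawn from $w$ is therefore likely to contain $k$ independent samples of $\nu$. We cannot identify them, so we try all $e^{O(bk)}$ subsets. The correct subset reproduces $V_{w^*}$ to within $O(b\eta/\sqrt k)$. Convexity makes the residual $D(u,Tu)$ comparable to $D(u,w^*)$, so one more round finds a good candidate.

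It remains to supply the samples from $\gamma$.

**Proposition 3.2.** Under Assumptions 2.1 and 2.3, one can sample from a distribution $\gamma$ with $\mathsf{KL}(\gamma\|\pi^0)\le\varepsilon^2$ using:

- (a) one round of width $d\varepsilon^{-1-o(1)}$, under Condition W;
- (b) one round of width $\varepsilon^{-O(1)}$, if $\varepsilon\le e^{-d}$;
- (c) $O(\log d+\log K)$ rounds of width $O(d\varepsilon^{-2}(d/\varepsilon)^\beta)$, under Condition C, for any fixed $\beta>0$.

Draw all samples in parallel, with $e^{-b/2}\zeta$ in place of $\varepsilon$, and take $s=\max\{2b,K^{1/4}\}$. Since $e^{O(\sqrt K)}=\varepsilon^{-o(1)}$, we obtain the main result.

**Corollary 3.3.** Under Assumptions 2.1–2.3, one can achieve $\mathrm{Gap}\le\varepsilon^2$ with $P=O(\varepsilon^{-2})$ particles using:

- (a) at most $14+8K/\log K$ rounds of width $d\varepsilon^{-3-o(1)}$, under Condition W;
- (b) at most $14+8K/\log K$ rounds of width $\varepsilon^{-O(1)}$, if $\varepsilon\le e^{-d}$;
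- (c) $O(\log d+K/\log K)$ rounds of width $O(d\varepsilon^{-4}(d/\varepsilon)^\beta)$, under Condition C.

Under Condition S, the term $K/\log K$ can be replaced by $O(\log K)$ in each case, with additional width $O(d\varepsilon^{-5})$.

**Remark 3.4 (Comparison with [OZS26]).** With constants restored, the earlier depth is of order $\frac{L_1\vee L_2}{\alpha}\log(d/\varepsilon)$, where $\alpha$ is a uniform LSI constant. In (a) and (b), the depth involves no parameter other than $\varepsilon$. Part (a) also lowers the exponent of $1/\varepsilon$ in the width. Part (b) adds no assumption on $F$, so it improves the earlier theorem in every dimension as $\varepsilon\to0$. Outside (a)–(c), one can generate $\gamma$ by applying [OZS26, Theorem 3.4] to the linear functional $\langle V,\cdot\rangle$. This recovers depth $O(\log(d/\varepsilon))$ and width $\tilde O(d\varepsilon^{-4})$ using only the LSI constant of $\pi^0$.

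## 4 Lower Bounds for MFLD

The following bounds hold even if a query at $\mu$ returns the entire function $V_\mu$. Proofs are in Appendix C.

**Theorem 4.1.** Consider a randomized algorithm with at most $J$ rounds and at most $Q\ge1$ queries in expectation. Put $k=\lceil\log_2(Q/\varepsilon^2)\rceil$. Suppose that it achieves $\mathsf{KL}(\bar\mu\|\pi^*)\le\varepsilon^2$ on one of the classes below. The class parameters and $c,C>0$ are suitable absolute constants.

- (i) Under Assumptions 2.1–2.3 and Condition W, for any $d\ge1$, we have $J\ge cK/\log k-C$.
- (ii) If Condition S is added to (i), we have $J\ge\log_2(K/\log k)-C$.
- (iii) Under Assumption 2.1, convexity, Condition W and a uniform LSI for all $\pi[\mu]$, for any $d\ge k$, we have $J\ge cK-C$.

The hard instances in (i) and (ii) also satisfy condition (A1) of [OZS26].

**Corollary 4.2.** Allow width $(d/\varepsilon)^q$ for a sufficiently large fixed $q$. Up to additive and multiplicative constants, the optimal number of rounds under Assumptions 2.1–2.3 is:

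- $K/\log\log(d/\varepsilon)$ under Condition W;
- $K/\log K$ when $\varepsilon\le e^{-d}$;
- $\log d+K/\log K$ under Condition C;
- $\log d+\log K$ under Conditions C and S.

Under the assumptions of [OZS26, Theorem 3.4], the depth $O(\log(d/\varepsilon))$ is optimal when $d\ge CK$.

## 5 Conclusion and Discussion

Bounded nonlinearity was introduced to control the particle approximation. It also determines how much parallelism can help: the dependence on accuracy is $\log(1/\varepsilon)$ without it and $\log(1/\varepsilon)/\log\log(1/\varepsilon)$ with it, once a reference distribution has been sampled.

Several limitations remain. If only an LSI is available and $\varepsilon>e^{-d}$, we do not improve the order $\log(d/\varepsilon)$. The remaining obstacle there is sampling from one fixed distribution. Our width contains a factor $\exp(\mathrm{poly}(b))$, which is very large at low temperature. Finally, we count oracle rounds and not the arithmetic between them.

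## A Useful Facts

We use Pinsker's inequality $2\mathsf{TV}^2\le\mathsf{KL}$. We also use two standard consequences of an LSI: Talagrand's inequality $W_2^2\le\frac2\alpha\mathsf{KL}$, and sub-Gaussian concentration of 1-Lipschitz functions with variance proxy $1/\alpha$.

The first lemma is a form of the Baillon–Haddad theorem.

**Lemma A.1.** Under Assumptions 2.1 and 2.2,

$$\operatorname{osc}(V_\mu-V_\nu)^2\le b\,\langle V_\mu-V_\nu,\mu-\nu\rangle .$$

Consequently, $\operatorname{osc}(V_\mu-V_\nu)\le b\,\mathsf{TV}(\mu,\nu)$ and $B_F(\mu,\nu)\le\langle V_\mu-V_\nu,\mu-\nu\rangle\le b\,\mathsf{TV}(\mu,\nu)^2$.

*Proof.* Fix points $x_1,\dots,x_m$, and let $f(w)=F(\sum_iw_i\delta_{x_i})$ on the simplex. This function is convex. Its gradient $(V_w(x_i))_i$ is continuous by Assumption 2.1.

Let $v=e_i-e_j$. At an interior point $w$ with entries in $\frac1P\mathbb Z$, Assumption 2.2 gives

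$$f(w+v/P)+f(w-v/P)-2f(w)\le2B/P^2 .$$

For rational $w$, the function $t\mapsto f(w+tv)-Bt^2$ thus has nonpositive second differences on arbitrarily fine grids. By continuity it is concave in the interior, and the same follows for every interior $w$.

Mollify $f$ within the affine hull of the simplex. Away from the boundary, the result $\tilde f$ has Hessian $H\succeq0$ with $H[v,v]\le b$. Hence $H[w-w',v]^2\le b\,H[w-w',w-w']$. Integrating along the segment and using Jensen's inequality gives

$$\langle\nabla\tilde f(w)-\nabla\tilde f(w'),v\rangle^2\le b\,\langle\nabla\tilde f(w)-\nabla\tilde f(w'),w-w'\rangle .$$

Remove the mollification and extend to the boundary by continuity. Since points of weight zero are allowed, this proves the first claim for finitely supported measures. Under $W_2$-approximation, $V_\mu-V_\nu$ converges in the Lipschitz seminorm by Assumption 2.1, so the claim holds in general.

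The consequences follow from $B_F(\mu,\nu)+B_F(\nu,\mu)=\langle V_\mu-V_\nu,\mu-\nu\rangle\le\operatorname{osc}(V_\mu-V_\nu)\mathsf{TV}(\mu,\nu)$. ∎

**Lemma A.2.** Under the same assumptions, let $y_1,\dots,y_k$ be independent with law $\nu$. Put $\mu=(1-t)w+t\nu$ and $\mu'=(1-t)w+\frac tk\sum_i\delta_{y_i}$, where $t\in[0,1]$. Then $\mathbb E\langle V_{\mu'}-V_\mu,\mu'-\mu\rangle\le bt^2/k$.

*Proof.* Obtain $\mu_i'$ from $\mu'$ by replacing $\delta_{y_i}$ with $\nu$. It is independent of $y_i$ and within total variation $t/k$ of $\mu'$. Therefore

$$\mathbb E\langle V_{\mu'}-V_\mu,\delta_{y_i}-\nu\rangle=\mathbb E\langle V_{\mu'}-V_{\mu_i'},\delta_{y_i}-\nu\rangle\le bt/k .$$

Multiply by $t/k$ and sum over $i$. ∎

**Lemma A.3.** The following hold for probability densities.

- (i) If $p'\propto e^fp$ and $\pi'\propto e^f\pi$, then $\mathsf{KL}(p'\|\pi')\le e^{\operatorname{osc}f}\,\mathsf{KL}(p\|\pi)$.
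- (ii) If $\operatorname{osc}\log(\pi'/\pi)\le\sigma$, then $\mathsf{KL}(p\|\pi)\le2\mathsf{KL}(p\|\pi')+\sigma^2/4$.
- (iii) If $\mathsf{TV}(q,p)\le\delta$, then $\mathsf{KL}(q\|\pi)\le\mathsf{KL}(p\|\pi)+\sqrt\delta\,\big(3+\|\log_+(q/\pi)\|_{L^2(q)}\big)$.

*Proof.* (i) This is the argument of [HS87]. For every $c>0$, we have $\mathsf{KL}(p'\|\pi')\le\int[p'\log\frac{p'}{c\pi'}-p'+c\pi']$. Choose $c$ so that $c\pi'=e^f\pi/\langle e^f,p\rangle$. The integrand is then the nonnegative function $p\log\frac p\pi-p+\pi$, multiplied by $e^f/\langle e^f,p\rangle\le e^{\operatorname{osc}f}$.

(ii) Write $\mathsf{KL}(p\|\pi)=\mathsf{KL}(p\|\pi')+\langle\log\frac{\pi'}\pi,p-\pi'\rangle+\mathsf{KL}(\pi'\|\pi)$. The middle term is at most $\sigma\sqrt{\mathsf{KL}(p\|\pi')/2}\le\mathsf{KL}(p\|\pi')+\sigma^2/8$. The last is at most $\sigma^2/8$ by Hoeffding's lemma.

(iii) We may take $\delta=\mathsf{TV}(q,p)$. Write $q=(1-\delta)m+\delta q'$ and $p=(1-\delta)m+\delta p'$ with probability densities $m,q',p'$. The bounds $m\le p/(1-\delta)$ and $p'\le p/\delta$ give

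$$(1-\delta)\mathsf{KL}(m\|\pi)+\delta\,\mathsf{KL}(p'\|\pi)\le\mathsf{KL}(p\|\pi)+\delta+\delta\log(1/\delta).$$

The bound $q'\le q/\delta$ and Cauchy–Schwarz give

$$\delta\,\mathsf{KL}(q'\|\pi)\le\delta\log(1/\delta)+\sqrt\delta\,\|\log_+(q/\pi)\|_{L^2(q)} .$$

Conclude by convexity of $\mathsf{KL}$ and $\delta+2\delta\log(1/\delta)\le3\sqrt\delta$. ∎

**Lemma A.4.** Under Assumptions 2.1 and 2.3, we have $\|\nabla V(0)\|=O(\sqrt d)$ and $|\log\pi^0(x)|\le C(d+\|x\|^2)$. Moreover, $\pi^0(\|x\|^2>C(d+u))\le e^{-u}$ for all $u\ge0$.

*Proof.* The first claim follows from $\mathbb E_{\pi^0}\nabla V=0$ and smoothness. Hence $|V(x)|\le C(d+\|x\|^2)$, and $\int e^{-V}\ge e^{-O(d)}$. Half the mass of $\pi^0$ lies in a centered ball of radius $O(\sqrt d)$, whose volume is at most $e^{O(d)}$. Thus $\int e^{-V}\le e^{O(d)}$, which gives the second claim. The third is concentration of $\|x\|$. ∎

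## B Missing Proofs in Section 3

### B.1 Proof of Theorem 3.1

The points $z_i$ are almost surely distinct. By Brouwer's theorem, $T$ has a fixed point $w^*$. Put $\mathrm{res}(u)=D(u,Tu)$. Since $u\ge e^{-D(u,w)}w$, we have $\mathsf{TV}\le D$.

**Lemma B.1.** Every positive probability vector $u$ satisfies

$$\mathsf{TV}(u,w^*)\le\tfrac14\mathrm{res}(u),\qquad\tfrac1{2b}D(u,w^*)\le\mathrm{res}(u)\le2b\,D(u,w^*).$$

In particular, $w^*$ is unique.

*Proof.* Let $f=\log(u/w^*)$ and $h=V_u-V_{w^*}$. On the points $z_i$, the function $\log(u/Tu)$ equals $f+h$ up to a constant. We have $\langle h,u-w^*\rangle\ge0$, and $\langle f,u-w^*\rangle$ is the sum of the two KL divergences. Hence

$$4\mathsf{TV}(u,w^*)^2\le\langle f+h,u-w^*\rangle\le\mathrm{res}(u)\,\mathsf{TV}(u,w^*),$$

which is the first claim. The others follow from

$$|D(u,w^*)-\mathrm{res}(u)|\le\operatorname{osc}h\le b\,\mathsf{TV}(u,w^*)\le b\min\{D(u,w^*),\mathrm{res}(u)\}.\qquad∎$$

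**Lemma B.2.** Suppose that $D(w,w^*)\le\eta\le b$ at the start of a phase. With conditional probability at least $1-2^{-I}$, the phase ends with $D(w,w^*)\le\eta/s+8b^2\zeta$.

*Proof.* We have $e^{-\eta}w\le w^*\le e^\eta w$. Thus $\nu=(w^*-(1-t)w)/t$ is a probability vector, and

$$\nu\le\frac{e^\eta-e^{-\eta}}{1-e^{-\eta}}\,w=(1+e^\eta)w\le2e^bw .$$

For the analysis only, extend a pool to an infinite sequence, and mark each draw $y$ with probability $\nu(y)/(2e^bw(y))$. The first $k$ marked draws are independent with law $\nu$. Call this selection $S$.

Collecting $S$ takes $2e^bk$ draws in expectation, so it lies in the pool with probability at least $3/4$. Lemmas A.1 and A.2, with $t\le\eta$, give $\mathbb E\operatorname{osc}(V_{\mu_S}-V_{w^*})^2\le b^2\eta^2/k$. This oscillation is therefore at most $2b\eta/\sqrt k$ with probability at least $3/4$. Hence each pool, independently with probability at least $1/2$, yields a candidate with

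$$D(u_S,w^*)\le2b\eta/\sqrt k+\zeta .$$

Suppose that some pool does. Computed residuals are accurate to within $\zeta$. By Lemma B.1, the selected candidate $u$ has $\mathrm{res}(u)\le2b(2b\eta/\sqrt k+\zeta)+2\zeta$. Applying the lemma again gives $D(u,w^*)\le8b^3\eta/\sqrt k+8b^2\zeta$. Finally, $\sqrt k\ge8b^3s$. ∎

**Lemma B.3.** We have $\mathbb E\operatorname{osc}(V_{w^*}-V_{\pi^*})^2\le16b^4\zeta^2$.

*Proof.* Let $\tilde\pi\propto e^{-g_{\pi^*}}\gamma$. Since $\pi^*\propto e^{-g_{\pi^*}}\pi^0$ and $\operatorname{osc}g_{\pi^*}\le b$, Lemma A.3(i) gives $\mathsf{KL}(\tilde\pi\|\pi^*)\le\zeta^2$. Thus $\operatorname{osc}(V_{\tilde\pi}-V_{\pi^*})\le b\zeta$.

Put $a_i=(\tilde\pi/\gamma)(z_i)\ge e^{-b}$. The measure $\rho=T\pi^*$ has weights $a_i/\sum_ja_j\le e^b/N$. Let $h=V_\rho-V_{\tilde\pi}$. Since $\langle h,\rho-\tilde\pi\rangle$ is nonnegative,

$$\langle h,\rho-\tilde\pi\rangle=\frac{\sum_ia_i\langle h,\delta_{z_i}-\tilde\pi\rangle}{\sum_ia_i}\le\frac{e^b}N\sum_ia_i\langle h,\delta_{z_i}-\tilde\pi\rangle .$$

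Define $h_i$ in the same way as $h$, after deleting $z_i$ from $\rho$ and renormalizing. Then $\operatorname{osc}(h-h_i)\le be^b/N$. By independence, $\mathbb E[a_i\langle h_i,\delta_{z_i}-\tilde\pi\rangle]=0$. As $\mathbb Ea_i=1$, we obtain $\mathbb E\langle h,\rho-\tilde\pi\rangle\le be^{2b}/N\le b\zeta^2$.

By Lemma A.1, $\mathbb E\operatorname{osc}(h)^2\le b^2\zeta^2$. So $\sigma=\operatorname{osc}(V_\rho-V_{\pi^*})$ satisfies $\mathbb E\sigma^2\le4b^2\zeta^2$. Finally, $\mathrm{res}(\rho)=D(T\pi^*,T\rho)\le\sigma$, so Lemmas B.1 and A.1 give $\operatorname{osc}(V_{w^*}-V_{\pi^*})\le b\sigma/4+\sigma\le2b\sigma$. ∎

**Accuracy.** The values of $\eta$ never exceed $b$, and the last is at most $bs^{-J}+16b^2\zeta\le17b^2\zeta$. By Lemma B.2, the final $w$ satisfies

$$\mathbb P\big(D(w,w^*)>17b^2\zeta\big)\le J2^{-I}\le\zeta^2.\tag{4}$$

We always have $\operatorname{osc}(V_w-V_{w^*})\le b$, so (4) gives $\mathbb E\operatorname{osc}(V_w-V_{w^*})^2\le290b^6\zeta^2$. With Lemma B.3, the quantity $\Delta=\operatorname{osc}(V_w-V_{\pi^*})$ satisfies $\mathbb E\Delta^2\le612b^6\zeta^2$.

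Condition on $w$. Since $|\hat g_w|\le b+1$, the acceptance probabilities in Step 3 lie in $[e^{-2b-2},1]$. The output particles are independent with law $q=(1-\delta)q_1+\delta\gamma$, where $q_1\propto e^{-\hat g_w}\gamma$ and $\delta\le\zeta^2$.

Let $\hat\pi\propto e^{-\hat g_w}\pi^0$. Lemma A.3(i) gives $\mathsf{KL}(q_1\|\hat\pi)\le2\zeta^2$. Also $\operatorname{osc}\log(\hat\pi/\pi^*)\le\Delta+\zeta$ and $\mathsf{KL}(\gamma\|\pi^*)\le\zeta^2+b\le2b$. By convexity and Lemma A.3(ii),

$$\mathbb E\,\mathsf{KL}(q\|\pi^*)\le4\zeta^2+\tfrac12(\mathbb E\Delta^2+\zeta^2)+2b\zeta^2\le320b^6\zeta^2 .$$

For $\mathbf X\sim q^{\otimes P}$, we have $\mathbb EB_F(\rho_{\mathbf X},\pi^*)=B_F(q,\pi^*)+\mathbb EB_F(\rho_{\mathbf X},q)$. By Lemma A.1, the first term is at most $\frac b2\mathsf{KL}(q\|\pi^*)$. By Lemma A.2 with $t=1$, the second is at most $b/P$. Identity (1) and convexity of the gap now give

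$$\mathrm{Gap}\le(1+b/2)\cdot320b^6\zeta^2+b/P\le480b^7\zeta^2+\varepsilon^2/2\le\varepsilon^2 .$$

**Cost.** Since $32b^4\le s^5$, there are $2J+1\le13+2K/\log s$ rounds. Talagrand's inequality gives $\mathbb E_\gamma\|z\|^2=O(d)$, so one value $\hat g_\mu(z)$ costs $O(d/\varepsilon)$ expected queries. A phase has at most $I(e\lceil8e^b\rceil)^k$ candidates, each needing $N$ values per round. Step 3 needs $Pn$ values. The number of samples is $N+P(n+1)$. These give the stated bounds.

**The variant under Condition S.** We use a Newton-type step. Suppose that $D(w,w^*)\le\eta\le1/4$, and put $t=1-e^{-\eta}$ and $\mu_l=(1-t)w+t\delta_{z_l}$. Compute all values $\hat g_{\mu_l}(z_i)$ in one round, of width $O(N^2d/\varepsilon)$. For a probability vector $\nu\le3w$, define

$$u_\nu=\sum_l\nu_l\mu_l,\qquad \widehat{\mathrm{res}}(\nu)=\operatorname{osc}_i\Big[\log w_i+t\frac{\nu_i}{w_i}+\sum_l\nu_l\,\hat g_{\mu_l}(z_i)\Big].$$

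We have $(u_\nu)_i=w_i(1+x_i)$ with $x_i=t(\nu_i/w_i-1)\in[-t,2t]$, and $0\le x_i-\log(1+x_i)\le4t^2$. Also $\mathsf{TV}(\mu_l,u_\nu)\le t$. Condition S therefore gives

$$|\widehat{\mathrm{res}}(\nu)-\mathrm{res}(u_\nu)|\le(4+b')\eta^2+\zeta .$$

Minimize $\widehat{\mathrm{res}}$, which is a linear program, and replace $w$ by the resulting $u_\nu$. As in Lemma B.2, $w^*$ is of the form $u_\nu$ with $\nu\le(1+e^\eta)w\le3w$, and its residual is zero. By Lemma B.1, the new iterate is within $A\eta^2+4b\zeta$ of $w^*$, where $A=4b(4+b')$.

By decreasing $\zeta$ by a constant factor, we may assume that it is small in terms of $A$ and $b$. Run $O(1)$ ordinary phases with $s=2b$, until $\eta\le1/(4A)$. Then repeat the new step with the update $\eta\leftarrow\max\{2A\eta^2,8b\zeta\}$. The number $2A\eta\le1/2$ is squared at each step until $\eta=8b\zeta$, which takes $O(\log K)$ rounds. So (4) holds again, and the accuracy proof is unchanged. ∎

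### B.2 Proof of Proposition 3.2(a) and (b)

Here and in Section B.3, we may assume that $\varepsilon$ is smaller than a suitable constant.

Let $\Gamma=\mathcal N(0,a^{-1}I_d)$ in case (a), and $\Gamma=\mathcal N(0,I_d)$ in case (b). Put $\ell=\log(\pi^0/\Gamma)$. We claim that for $u\ge K$,

$$\Gamma(|\ell|>A(u))\le e^{-u},\qquad\pi^0(\ell>A(u))\le e^{-u},\tag{5}$$

with $A(u)=C\sqrt u$ in case (a) and $A(u)=Cu$ in case (b).

In case (a), $\ell$ is $R$-Lipschitz and $\mathbb E_\Gamma e^\ell=1$. Gaussian concentration gives $-R^2/(2a)\le\mathbb E_\Gamma\ell\le0$, and then $\mathbb E_\Gamma e^{v\ell}\le e^{C(1+v^2)}$ for all real $v$. Since $\mathbb E_{\pi^0}e^{v\ell}=\mathbb E_\Gamma e^{(v+1)\ell}$, Chernoff's bound proves (5). In case (b), it follows from Lemma A.4 and $u\ge d$.

Apply (3) to $f=\ell-\ell(0)$ with tolerance $\varepsilon$. Let $\hat\pi\propto e^{\hat f}\Gamma$ and $\hat\ell=\log(\hat\pi/\Gamma)$. Differences of $\hat\ell$ are computable, and $\operatorname{osc}(\hat\ell-\ell)\le\varepsilon$. Both densities are normalized, so $|\hat\ell-\ell|\le\varepsilon$. Hence (5) holds for $(\hat\ell,\hat\pi)$ after enlarging $C$.

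Set $\delta=\varepsilon^5$, $A=A(5K)$ and $m=\lceil10Ke^{3A}\rceil$. Draw $x_0,\dots,x_m\sim\Gamma$. For $i\ge1$, accept $x_i$ with probability $\min\{1,e^{\hat\ell(x_i)-\hat\ell(x_0)-2A}\}$. Return the first accepted point, or $x_0$ if there is none. This takes one round of width $O(md/\varepsilon)$, as required. Let $\gamma$ be the output law.

With probability at least $1-\delta$, the threshold $\theta=\hat\ell(x_0)+2A$ lies in $[A,3A]$. Given such an $x_0$, a trial is accepted at $x$ with sub-density $e^{-\theta}\min\{\hat\pi,e^\theta\Gamma\}(x)$. The minimum has mass at least $1-\delta$. So an accepted point is within total variation $\delta$ of $\hat\pi$, and all trials fail with probability at most $\exp(-me^{-3A}/2)\le\delta$. Thus $\mathsf{TV}(\gamma,\hat\pi)\le3\delta$.

The output is one of the proposals, so $\gamma\le(m+1)\Gamma$. Therefore $\log_+(\gamma/\hat\pi)\le\log(m+1)+|\hat\ell|$ and $\gamma(|\hat\ell|>A(u))\le(m+1)e^{-u}$. Since $\log m=O(K)$, we get $\|\log_+(\gamma/\hat\pi)\|_{L^2(\gamma)}=O(K)$. Lemma A.3(iii) gives $\mathsf{KL}(\gamma\|\hat\pi)=O(\varepsilon^{5/2}K)$, and Lemma A.3(ii) gives $\mathsf{KL}(\gamma\|\pi^0)\le\varepsilon^2$. ∎

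### B.3 Proof of Proposition 3.2(c)

Put $\Lambda=\log(d/\varepsilon)$ and $\delta=(\varepsilon/d)^5$. Consider the Langevin chain with independent standard Gaussian noise,

$$x_{i+1}=x_i-h\nabla V(x_i)+\sqrt{2h}\,\xi_i,\qquad x_0\sim\mathcal N(0,I_d).\tag{6}$$

Vempala and Wibisono [VW19] prove that, under the LSI and for $h\le\alpha/(4L_2^2)$,

$$\mathsf{KL}(\mathrm{Law}(x_i)\|\pi^0)\le e^{-\alpha hi}\,\mathsf{KL}(\mathrm{Law}(x_0)\|\pi^0)+8hdL_2^2/\alpha .$$

The initial divergence is $O(d)$ by Lemma A.4. So some $h=\Theta(\varepsilon^2/d)$ and a total time $\Theta(\Lambda)$ give a final law $p$ with $\mathsf{KL}(p\|\pi^0)\le\varepsilon^2/2$. Divide all steps except the last into $m_0$ blocks, each of duration at most $\tau=O(\Lambda/m_0)$. The constant $m_0$ is chosen below.

**A proposal for one block.** Let $\lambda=L_2^2/a$ and $\Psi(x)=x-\nabla V(x)/\lambda$. Expanding the square and using Condition C gives

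$$\|\Psi(x)-\Psi(y)\|^2\le(1-a^2/L_2^2)\|x-y\|^2+2R/\lambda .$$

So $\|\Psi(x)-\Psi(y)\|\le\theta\|x-y\|+r$ for constants $\theta\in(0,1)$ and $r$. We may assume $\lambda h\le1$.

From a starting point $x$, put $x_i^0=x_0^j=x$, and compute the sweeps

$$x^j_{i+1}=(1-\lambda h)x_i^j+\lambda h\,\Psi(x_i^{j-1})+\sqrt{2h}\,\xi_i .$$

Each sweep takes one round. Unrolling gives

$$x_i^j=(1-\lambda h)^ix+\sum_{l<i}\lambda h(1-\lambda h)^{i-1-l}\Psi(x_l^{j-1})+Z_i,\qquad Z_i=\sqrt{2h}\sum_{l<i}(1-\lambda h)^{i-1-l}\xi_l .$$

The coefficients of the $\Psi$ terms sum to at most one. Put $\Xi=\max_i\|Z_i\|$ and $e_j=\max_i\|x_i^j-x_i^{j-1}\|$. By induction on $j$,

$$\max_i\|x_i^j\|\le C(\|x\|+\sqrt d+\Xi),\qquad e_{j+1}\le\theta e_j+r.\tag{7}$$

Each $Z_i$ is centered Gaussian with covariance at most $(2/\lambda)I_d$. A union bound gives $\Xi=O(\sqrt{d+\Lambda})$ with probability at least $1-\delta$.

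The exact chain (6) satisfies the unrolled identity without superscripts, and hence the first bound in (7). With probability $1-O(\delta)$, it therefore stays in a centered ball $\mathcal B$ of radius $O(\sqrt{d+\Lambda})$.

If $x\in\mathcal B$ and $\Xi=O(\sqrt{d+\Lambda})$, then a fixed number $j_0=O(\log(d+\Lambda))$ of sweeps gives $e_{j_0}\le1+r/(1-\theta)$. The proposal $y_i=x_i^{j_0}$ satisfies

$$y_{i+1}=y_i-h\nabla V(y_i)+hu_i+\sqrt{2h}\,\xi_i,\qquad u_i=\lambda\big(\Psi(x_i^{j_0-1})-\Psi(y_i)\big).$$

Here $u_i$ depends only on $\xi_0,\dots,\xi_{i-1}$. Under the preceding bounds on $x$ and $\Xi$, we have $\|u_i\|\le U:=\lambda(1+r/(1-\theta))$. One more round computes all $u_i$.

**Correcting the proposal.** Let $\bar u_i$ be the projection of $u_i$ onto the ball of radius $U$, and define

$$\omega=\exp\Big(-\sqrt{h/2}\sum_i\langle\bar u_i,\xi_i\rangle-\frac h4\sum_i\|\bar u_i\|^2\Big).$$

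This is a product of conditional Gaussian likelihood ratios. Under the probability measure $\mathbb Q=\omega\mathbb P$, the vectors $\xi_i'=\xi_i+\sqrt{h/2}\,\bar u_i$ are independent standard Gaussians.

Replacing $\xi$ by $\xi'$ changes each $Z_i$ by at most $U/\lambda$. So $\Xi=O(\sqrt{d+\Lambda})$ also with $\mathbb Q$-probability at least $1-\delta$. On that event, for $x\in\mathcal B$, we have $\bar u=u$, and $y$ is exactly the Langevin chain from $x$ driven by $\xi'$.

Moreover, $\log\omega=-\sqrt{h/2}\sum_i\langle\bar u_i,\xi_i'\rangle+\frac h4\sum_i\|\bar u_i\|^2$. Under $\mathbb Q$, the first term is sub-Gaussian with variance proxy $U^2\tau/2$. Hence

$$\mathbb Q(\log\omega>A)\le\delta,\qquad A=U^2\tau/4+U\sqrt{\tau\log(1/\delta)} .$$

Choose the constant $m_0$ so that $A\le\beta\Lambda/2$.

Run $\lceil2e^A\log(1/\delta)\rceil$ proposals in parallel, accepting each with probability $\min\{1,\omega e^{-A}\}$. Return the endpoint of the first accepted proposal, or $x$ if there is none. As in Section B.2, an accepted proposal is within total variation $\delta$ of $\mathbb Q$, and all proposals fail with probability at most $\delta$. For $x\in\mathcal B$, the simulated block kernel is thus within $3\delta$ of the exact one.

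**Conclusion.** Simulate the blocks in order, and then take the last step of (6) exactly. Let $\gamma$ be the output law. Coupling block by block gives $\mathsf{TV}(\gamma,p)=O(\delta)$.

The last step ensures $\gamma\le(4\pi h)^{-d/2}$. The maximum of $\Xi$ over all proposals is a maximum of $\mathrm{poly}(d/\varepsilon)$ Gaussian norms. Applying (7) in each of the $m_0$ blocks therefore gives $\mathbb E_\gamma\|x\|^4=O((d+\Lambda)^2)$. By Lemma A.4, $\|\log_+(\gamma/\pi^0)\|_{L^2(\gamma)}=O(d\Lambda)$. Lemma A.3(iii) now gives

$$\mathsf{KL}(\gamma\|\pi^0)\le\varepsilon^2/2+O(\sqrt\delta\,d\Lambda)\le\varepsilon^2 .$$

There are $m_0(j_0+1)+1=O(\log d+\log K)$ rounds. The width is $O(e^A\Lambda\tau/h)=O(d\varepsilon^{-2}(d/\varepsilon)^\beta)$. ∎

## C Missing Proofs in Section 4

### C.1 Proof of Theorem 4.1

The instances have the form

$$F(\mu)=\tfrac12\langle\|\cdot\|^2,\mu\rangle+G(\langle\phi,\mu\rangle),\qquad\phi:\mathbb R^d\to\mathbb R^k .$$

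Then $V_\mu(x)=\frac12\|x\|^2+\nabla G(\langle\phi,\mu\rangle)\cdot\phi(x)$. It suffices to treat algorithms that query $\nabla G$ at arbitrary points.

**Features.** In cases (i) and (ii), take $\phi_i(x)=k^{-5/2}\sin(ix_1)$. Then $\phi$ and its first two derivatives have norm at most one. In case (iii), take $\phi(x)=(x_1,\dots,x_k)$.

Let $\pi_\theta\propto\exp(-\frac12\|x\|^2-\theta\cdot\phi(x))$ and $m(\theta)=\langle\phi,\pi_\theta\rangle$. For $\|\theta\|\le2$,

$$\lambda I_k\preceq-\nabla m(\theta)=\mathrm{Cov}_{\pi_\theta}(\phi)\preceq I_k .$$

In case (iii), this holds with $\lambda=1$. In the other cases it holds with $\lambda=ck^{-5}$. Indeed, the density of $x_1$ is bounded below on $[-\pi,\pi]$, where the sines are orthogonal to each other and to constants.

For $\|v\|\le1$, the equation $y=m(y+v)$ has a solution $Y(v)$ in the unit ball. This follows from Brouwer's theorem in cases (i) and (ii), and $Y(v)=-v/2$ in case (iii). Subtracting two such equations gives $(I_k+\Sigma)(Y(v)-Y(v'))=-\Sigma(v-v')$, where $\Sigma$ is an average of the covariances above. So the solution is unique, and

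$$\tfrac\lambda2\|v-v'\|\le\|Y(v)-Y(v')\|\le\tfrac12\|v-v'\|.\tag{8}$$

**Nested perturbations.** Fix a smooth function $\chi$ equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. For $\|u\|\le1$, let $\psi_u(z)=(u\cdot z)\chi(\|z\|)$. Its first three derivatives have operator norm at most an absolute constant $C_0\ge1$. Put $c_0=1/(4C_0)$. Let $p=2$ in case (ii), and $p=1$ otherwise.

Let $u_1,\dots,u_{J+1}$ be independent and uniform in the unit ball of $\mathbb R^k$. Starting from $r_0=1$, $v_0=0$ and $G_0(y)=\frac12\|y\|^2$, define

$$a_j=c_0r_j^p,\qquad r_{j+1}=\lambda a_j/8,\qquad v_{j+1}=v_j+a_ju_{j+1},\qquad y_j=Y(v_j),$$
$$G_{j+1}(y)=G_j(y)+a_jr_j\,\psi_{u_{j+1}}\big((y-y_j)/r_j\big).$$

Since $\sum_ja_j<1$, every $y_j$ is defined. The instance uses $G=G_{J+1}$.

Let $\mathcal B_j$ be the closed ball of radius $r_j$ about $y_j$. By (8), $\|y_{j+1}-y_j\|+r_{j+1}<r_j/2$. So $\mathcal B_{j+1}$ lies in the region where $G_{j+1}-G_j$ is affine. The Hessians of the perturbations thus have disjoint supports, and:

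- $\frac34I_k\preceq\nabla^2G\preceq\frac54I_k$, and $\|\nabla G\|\le2$ on the unit ball;
- $\|\nabla^3G\|\le1/4$ if $p=2$;
- $G=G_j$ outside $\mathcal B_j$;
- $\nabla G(y_{J+1})=y_{J+1}+v_{J+1}$.

The last property shows that $\pi^*=\pi_{y_{J+1}+v_{J+1}}$ and $\langle\phi,\pi^*\rangle=y_{J+1}$.

**Membership in the classes.** In all cases $F$ is convex, Assumption 2.1 holds with $L_1=5/4$ and $L_2=3$, and Condition W holds with $a=1$ and $R=2$. In case (iii), every $\pi[\mu]$ is a translated standard Gaussian.

In cases (i) and (ii), moving one of $P$ particles changes $\langle\phi,\rho\rangle$ by at most $2/P$, so $B=5/2$ is admissible. All proximal and one-particle conditional Gibbs potentials differ from $\frac12\|x\|^2$ by a function of oscillation at most $4$. This gives Assumption 2.3 and condition (A1) by [HS87]. In case (ii), Taylor's theorem for $\nabla G$ gives Condition S with $b'=1$.

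**One direction per round.** Fix $u_1,\dots,u_{j-1}$ and a point $y$. By (8), the set of $u_j$ for which $y\in\mathcal B_j$ has diameter at most $4r_j/(\lambda a_{j-1})=1/2$. Therefore

$$\mathbb P(y\in\mathcal B_j\mid u_1,\dots,u_{j-1})\le2^{-k}.\tag{9}$$

Define an *ideal run* with the same random seed as the real run, in which round $j$ is answered using $G_j$. If the algorithm is undefined on such a transcript, extend it arbitrarily. The ideal queries in round $j$ depend only on the seed and $u_1,\dots,u_{j-1}$.

Call a query of round $j$ a *hit* if it lies in $\mathcal B_j$. By (9), the first $Q/\varepsilon$ ideal queries contain a hit with probability at most $2^{-k}Q/\varepsilon\le\varepsilon$. By Markov's inequality, the real run exceeds $Q/\varepsilon$ queries with probability at most $\varepsilon$. Outside these two events, induction on the rounds shows that the runs coincide.

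**Separation.** Let $\tilde\mu$ be the law of a uniformly chosen ideal output particle, given the $u_j$. It depends only on $u_1,\dots,u_J$. The coupling and Pinsker's inequality give $\mathbb E\,\mathsf{TV}(\tilde\mu,\pi^*)\le3\varepsilon$.

Resample $u_{J+1}$ to obtain a second instance, with $\pi^{*\prime}$ and $y'_{J+1}$. It has the same $\tilde\mu$, so $\mathbb E\,\mathsf{TV}(\pi^*,\pi^{*\prime})\le6\varepsilon$. On the other hand,

$$\mathsf{TV}(\pi^*,\pi^{*\prime})\ge\tfrac13\|y_{J+1}-y'_{J+1}\| .$$

In cases (i) and (ii), this follows from $\|\phi\|\le1$. In case (iii), the laws are unit Gaussians whose means are at that distance, which is at most one.

By (9), the distance exceeds $r_{J+1}$ with probability at least $1/2$. Hence $r_{J+1}\le36\varepsilon$. Finally,

$$r_{J+1}=(c_0\lambda/8)^{J+1}\ \text{ if }p=1,\qquad r_{J+1}=(c_0\lambda/8)^{2^{J+1}-1}\ \text{ if }p=2 .$$

Taking logarithms proves all three claims. ∎

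### C.2 Proof of Corollary 4.2

The upper bounds are those of Corollary 3.3. For the first item, use instead $s=\max\{2b,\log^{1/4}(d/\varepsilon)\}$ in Theorem 3.1, which keeps the width polynomial.

For the lower bounds, we may assume at most $O(\log(d/\varepsilon))$ rounds. Then $Q=\mathrm{poly}(d/\varepsilon)$ and $k=O(\log(d/\varepsilon))$. Theorem 4.1(i) gives the first two items.

For the others, we use [Dog26, Theorem 1.4]. It implies that sampling a strongly log-concave target with condition number $2$ and mode at the origin, to total variation error $0.99$, needs $\Omega(\log d)$ rounds at worst-case width $\exp(\sqrt d)$. These targets correspond to linear $F$ and satisfy Assumptions 2.1–2.3 and Conditions C and S.

Stopping our algorithm after $10Q$ queries changes its output law by at most $1/10$ in total variation. So for large $d$, the bound $\Omega(\log d)$ applies whenever $K\le d^{1/3}$. When $K\ge\log d$, we have $\log k=O(\log K)$, and Theorem 4.1 gives the terms $K/\log K$ and $\log K$. These terms are $\Omega(\log d)$ when $K>d^{1/3}$, and they are $O(\log d)$ when $K<\log d$. This proves the last two items.

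The final assertion follows in the same way from Theorem 4.1(iii), since $d\ge CK$ implies $d\ge k$ for a large enough constant $C$. ∎
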